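# The 45-Degree Rule: Which Stable Reparameterizations Lift the Curse of Memory under Weight Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which memories a state-space model (SSM) can approximate stably once its recurrent weights are reparameterized. Wang and Li introduced a class of stable reparameterizations, all of which their approximation theory treats alike. We prove that these schemes differ sharply under Gaussian weight noise. The deciding object is the curve of complex weights on which the recurrence loses stability. If this curve is anywhere steeper than 45 degrees, the curse of memory returns at the corresponding frequency, for all widths and weight sizes. This happens for softplus. If the curve is uniformly flatter and a growth condition holds, every integrable memory can be stably approximated. The "best" scheme of Wang and Li lies on the threshold: it reaches sparse echoes of height $t^{-\alpha}$ exactly when $\alpha>1/4$. Under random sign noise, the exponential is the only universal scheme in our class that covers all decay rates.

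## 1 Introduction

State-space models such as S4 (Gu et al., 2022) and LRU (Orvieto et al., 2023) store the past in linear recurrences. Long memory requires eigenvalues near the stability boundary, where small changes of the weights have large effects. Under boundedness assumptions, approximations that survive such changes exist only for targets with exponentially decaying memory (Wang et al., 2024; Wang & Li, 2024). This is the curse of memory.

Wang & Li (2024) proposed writing each eigenvalue as $f(w)$ for a *stable reparameterization* $f$. Their examples are the exponential, softplus, and a "best" scheme derived from a gradient criterion. Their Theorem 3.5 gives stable approximation for all of them, but its proof assumes
$$\sup_m\sum_{i\le m}\frac{|c_i|}{|f(w_i)|}<\infty,\qquad \sup_m\sum_{i\le m}\frac1{|f(w_i)|}<\infty,$$
where $c$ is the readout. The first condition forces the target kernel to be analytic for $t>0$, and the two together force exponential decay. **This leaves open which targets a reparameterization can reach, and whether the choice of $f$ matters.**

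We study these questions for random perturbations. Wang and Li also sample perturbations in their experiments, although their definition takes the worst case. Random noise is a generous setting, since a wide model can average out fluctuations. What remains is a bias, and we determine when it can be controlled.

Our contributions are the following.

1. We prove a **lower bound at individual frequencies**, with no restriction on width or weights. Softplus cannot stably approximate even $e^{-\epsilon t}\cos\pi t$ for small fixed $\epsilon$.
2. We prove a converse. The strict reverse inequality, with a growth condition, gives stable approximation of **every integrable kernel**, and of every nonlinear target that the architecture approximates at all.
3. We show that the "best" scheme is critical and find its **exact exponent $1/4$** on sparse echoes.
4. We show that sign noise singles out the exponential. This lower bound also applies to worst-case perturbations.

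**Notation.** The hidden dimension is $m$. We write $\|\cdot\|_p$ for $L^p$ norms and $\langle F,x\rangle=\int_0^\infty Fx\,dt$. The Laplace transform is $\mathcal Lx(z)=\int_0^\infty e^{-zt}x(t)\,dt$, and the Fourier transform is $\mathcal Fx(\omega)=\int e^{-i\omega u}x(u)\,du$. Positive constants $C,c$ may change from line to line. They do not depend on the model unless we say so.

## 2 Background

This section fixes the model and the notion of stability, and introduces the function that governs our results.

### 2.1 State-space models

Following Wang & Li (2024), we use continuous time and real diagonal recurrences. For a scalar input,
$$\frac{dh_t}{dt}=\operatorname{Diag}\big(f(w_1),\dots,f(w_m)\big)h_t+\mathbf 1x_t,\qquad \hat y_t=c^\top h_t,\qquad h_{-\infty}=0.$$
Write $\lambda=-f>0$ for the decay rate. The model is convolution with
$$\hat\rho(t;c,w)=\sum_{i=1}^mc_ie^{-\lambda(w_i)t}.$$
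A linear target is $H_t(\mathbf x)=\int_0^\infty\rho(u)x_{t-u}\,du$ with $\rho\in L^1(0,\infty)$. Its memory function is $|\rho|$. The largest error over inputs with $\|\mathbf x\|_\infty\le1$ is $\|\rho-\hat\rho\|_1$.

### 2.2 Stable approximation under weight noise

**Definition 2.1 (Stable approximation in the mean).** Let $\xi_1,\xi_2,\dots$ be independent standard Gaussians. Given one model $(c,w)$ of each width $m$, set
$$E_m(\beta)=\sup_{0\le\beta'\le\beta}\mathbb E\,\big\|\rho-\hat\rho(\cdot\,;c,w+\beta'\xi)\big\|_1,\qquad E(\beta)=\limsup_{m\to\infty}E_m(\beta).$$
The target is *stably approximable* if some sequence of models has $E(0)=0$ and $E$ finite and continuous on an interval $[0,\beta_0]$ with $\beta_0>0$. The scheme $f$ is *universal* if every $\rho\in L^1$ is stably approximable.

This is the definition of Wang and Li with an average in place of the worst case, in the norm used to prove their Theorem 3.5. Our lower bounds therefore also hold in their stronger Sobolev-type norm. Noise on the other weights is treated in Remark B.4. In Section 3.4 we use *sign noise*, where the $\xi_i$ are independent and uniform on $\{-1,1\}$.

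### 2.3 The symbol of a reparameterization

The following assumption is in force throughout. Section 4 checks it for the usual schemes.

**Assumption 2.2.** The function $\lambda:\mathbb R\to(0,\infty)$ is real analytic and nonconstant, with $\lambda+1/\lambda\le Ce^{C|w|}$. Moreover,
$$\lambda'(w)^2=Q(\lambda(w)),$$
where $Q$ is holomorphic on a neighborhood of $\{\operatorname{Re}z\ge0\}\setminus\{0\}$. On this punctured half-plane, $|Q|+|Q'|\le C(|z|+|z|^{-1})^N$ for some integer $N\ge0$.

We call $Q$ the *symbol* of $f$. It satisfies $Q(\bar z)=\overline{Q(z)}$ and $\lambda''=Q'(\lambda)/2$.

In the complex $w$-plane, the stability boundary $\lambda(w)=i\omega$ has tangent $i/\sqrt{Q(i\omega)}$. Hence **$\operatorname{Re}Q(i\omega)>0$ means that the boundary is steeper than 45 degrees at frequency $\omega$.** The weights and the noise are always real. Complex weights enter only through this criterion.

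## 3 Main results

We first prove that a steep boundary brings back the curse of memory, and then give the converse. After that we treat the critical "best" scheme and sign noise.

**Table 1.** Three stable reparameterizations under Gaussian noise.

| Scheme | Stability boundary | Stably approximable targets |
|---|---|---|
| Softplus | has vertical tangents | exclude $e^{-\epsilon t}\cos\pi t$ (Theorem 3.1) |
| Exponential | horizontal | all of $L^1$ (Theorem 3.2) |
| "Best" | tends to 45 degrees | include echoes exactly when $\alpha>1/4$ (Theorem 3.4) |

### 3.1 Curse of memory at steep frequencies

The transfer function of a model is the rational function $\mathcal L\hat\rho(z)=\sum_ic_i/(z+\lambda(w_i))$.

**Theorem 3.1 (Curse of memory at a frequency).** Suppose $\omega_0\ne0$ and $\operatorname{Re}Q(i\omega_0)>0$. There is a disc $D$ centered at $i\omega_0$, depending only on $f$ and $\omega_0$, such that for every $\beta\in(0,1]$, every target and every model,
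$$\sup_{D}|\mathcal L\hat\rho|\le C_\beta\big(\|\rho\|_1+E_m(\beta)\big).\tag{1}$$
Consequently:

1. If $E(0)=0$ and $E(\beta)<\infty$ for some $\beta>0$, then $\mathcal L\rho$ extends holomorphically to $D$.
2. For every $\kappa>0$ there is $\epsilon>0$ such that, for the target $\rho(t)=e^{-\epsilon t}\cos\omega_0t$, every model satisfies
$$1+E_m(\beta)\ge c_{\beta,\kappa}\,E_m(0)^{-\kappa}.$$

The proof is in Appendix B.1. Exponential decay continues the transfer function across the whole imaginary axis. Part 1 is the local form of that restriction. Part 2 shows that the noisy error blows up as the noiseless fit improves.

As an example, take
$$\rho_{\omega_0}(t)=(1+t)^{-1.1}\cos\omega_0t.\tag{2}$$
The Laplace transform of $(1+t)^{-1.1}$ is a positive multiple of $\int_0^\infty r^{0.1}e^{-r}(z+r)^{-1}dr$. This is holomorphic off $(-\infty,0]$, and its derivative is unbounded as $z\downarrow0$. So $\mathcal L\rho_{\omega_0}$ is singular at $i\omega_0$. At a steep frequency, every sequence approximating (2) has $E(\beta)=\infty$ for all $\beta>0$.

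### 3.2 Flat boundaries and universal stable approximation

**Theorem 3.2 (Universality).** Suppose that for some $\delta>0$,
$$\operatorname{Re}Q(i\omega)\le-\delta\omega^2\quad(\omega\ne0),\qquad |Q^{(j)}(z)|\le C|z|^{2-j}\quad(\operatorname{Re}z\ge0,\ z\neq0,\ j=0,1,2).\tag{3}$$
Then $f$ is universal. For $f(w)=-e^w$ and $\beta\le1$, the smallest error among sequences with $E(0)=0$ is
$$E(\beta)=\max_{0\le\beta'\le\beta}\big\|\rho-\mathbb E\,\rho(e^{\beta'\xi_1}\,\cdot\,)\big\|_1 .\tag{4}$$

The proof is in Appendix B.2. The target needs no smoothness and no rate of decay. On the real axis, the bound $|Q(z)|\le C|z|^2$ says that $f'/f$ is bounded, which makes $f$ stable in the sense of Wang and Li. Their condition does not see the sign of $\operatorname{Re}Q$ on the imaginary axis.

The theorem extends to nonlinear models $\hat y_t=\Psi(Mh_t)$, where $M$ is a matrix and $\Psi$ is a tanh network. Keep the noise on $w$, and replace the $L^1$ error in Definition 2.1 by the supremum of the output error over $t$ and $\|\mathbf x\|_\infty\le1$.

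**Corollary 3.3 (Nonlinear targets).** Assume (3). If these models can approximate a target uniformly on each bounded subset of $C_0(\mathbb R)$, then the target is stably approximable.

This covers every finite Volterra series with integrable kernels. Such a series is a uniform limit, on bounded sets, of polynomials in linear functionals.

### 3.3 The "best" parameterization is critical

For $f(w)=-1/(aw^2+b)$ with $a,b>0$, the stability boundary is the hyperbola
$$(\operatorname{Im}w)^2-(\operatorname{Re}w)^2=b/a.$$
Its asymptotes lie at exactly 45 degrees, and neither theorem above applies.

Fix $\phi\in C_c^\infty(0,1)$ with $\phi\ge0$ and $\int\phi=1$. For $\alpha>0$, define the integrable *echo target*
$$\rho^{(\alpha)}(t)=\sum_{k\ge1}T_k^{-\alpha}\,\phi(t-T_k),\qquad T_k=10^k .$$

**Theorem 3.4 (Sharp exponent for the "best" scheme).** Let $f(w)=-1/(aw^2+b)$ with $a,b>0$.

1. A locally absolutely continuous $\rho$ is stably approximable if $\int_0^\infty(1+t)^{2\gamma}(\rho^2+\rho'^2)\,dt<\infty$ for some $\gamma>1/2$.
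2. The target $\rho^{(\alpha)}$ is stably approximable **if and only if $\alpha>1/4$**. For $\alpha\le1/4$, every sequence with $E(0)=0$ has $E(\beta)=\infty$ for all $\beta>0$.

The proof is in Appendix B.3. Part 1 covers (2) at every frequency. The mechanism in part 2 is dispersion: noise spreads an echo at lag $T$ into a long oscillating tail, whose $L^1$ norm is $T^{1/4+o(1)}$ times that of the echo.

### 3.4 Sign noise singles out the exponential

Under sign noise the critical angle drops from 45 degrees to zero.

**Theorem 3.5 (Rigidity).** Consider sign noise.

1. Suppose $\omega_0\ne0$ and $Q(i\omega_0)\notin(-\infty,0]$. If $E(0)=0$ and $E(\beta)<\infty$ for some $\beta>0$, then $\mathcal L\rho$ extends holomorphically near $i\omega_0$.
2. A scheme $f$ mapping onto $(-\infty,0)$ is universal if and only if $f(w)=-e^{aw+b}$ for real $a\ne0$ and $b$.

The proof is in Appendix B.4. Sign noise moves each recurrent weight by at most $\beta$. Part 1 therefore holds for the worst case over all such perturbations as well.

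## 4 Verifications for explicit schemes

Differentiation gives the symbols in Table 2. Every row satisfies Assumption 2.2. Every row also has $f'/f$ bounded, so it is stable in the sense of Wang and Li.

**Table 2.** Symbols, for positive $a,b,p,k$ and $\omega$.

| $\lambda(w)$ | $Q(z)$ | $\operatorname{Re}Q(i\omega)$ has the sign of |
|---|---|---|
| $e^w$ | $z^2$ | $-1$ |
| $\log(1+e^w)$ | $(1-e^{-z})^2$ | $-\sin^2(\omega/2)\cos\omega$ |
| $1/(1+e^{-w})$ | $z^2(1-z)^2$ | $\omega^2-1$ |
| $(aw^2+b)^{-p}$ | $4ap^2z^{2+1/p}(1-bz^{1/p})$ | $b\omega^{1/p}\cos\frac\pi p-\cos\frac\pi{2p}$ |
| solution of $\lambda(1+\lambda)^{k-1}=e^w$ | $z^2(1+z)^2/(1+kz)^2$ | $(k-1)^2\omega^2-(1+k\omega^2)^2$ |

**Softplus.** Here $Q(i\pi)=4$, so Theorem 3.1 applies at $\omega_0=\pi$. The synthetic target of Wang and Li is $(1+t)^{-1.1}$, whose transfer function has no singularity at a nonzero frequency. Their experiment therefore does not meet this obstruction. Multiplying their target by $\cos\pi t$ gives one that the exponential and "best" schemes reach and softplus does not.

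**Powers.** The "best" scheme is $p=1$. For every $p\in(1/3,1)$, all sufficiently low frequencies are steep. So part 1 of Theorem 3.4 fails after an arbitrarily small decrease of the exponent.

**A sharp transition.** In the last row, $f'/f$ lies between $1$ and $1/k$. Each member is therefore the exponential scheme after a bi-Lipschitz change of the weight. Condition (3) holds when $|k-1|<2\sqrt k$, and a steep frequency exists when $|k-1|>2\sqrt k$. Thus the scheme is universal for
$$3-2\sqrt2<k<3+2\sqrt2,$$
and is not universal outside the closure of this interval.

## 5 Related works

**Curse of memory.** Li et al. (2022) proved inverse approximation theorems for linear RNNs. Wang et al. (2024) introduced stable approximation, and Wang & Li (2024), the closest work, applied it to reparameterized SSMs. Song (2026) relates forecast accuracy to state dimension and contraction margin. We know of no earlier result that separates stable reparameterizations by the targets they reach.

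**Sensitivity of SSMs.** Zucchet & Orvieto (2024) analyze the sensitivity of recurrent units as their memory grows. Yu et al. (2025) give worst-case perturbation bounds that scale with the coefficients. Humphries & Midgley (2026) bound the effect of relative timescale errors in a selective cell. These results concern a given model, whereas our lower bounds cover all models that fit a target. Ran-Milo et al. (2024) show that real SSMs need exponentially large width or coefficients for certain targets. Our positive results place no bound on either. Tallec & Ollivier (2018) connected recurrent gates with time rescaling, the symmetry behind (4).

**Heat equation and difference schemes.** The 45-degree geometry is known from control theory, where reachable states of the heat equation are holomorphic on a square (Dardé & Ervedoza, 2018; Hartmann & Orsoni, 2021). Our contour argument adapts the complex heat kernel method used by Strohmaier & Waters (2020). Theorem 3.2 uses Levi's method of frozen coefficients (Friedman, 1964). The exponent $1/4$ corresponds to the $n^{1/8}$ growth of Lax–Wendroff-type schemes in the maximum norm (Thomée, 1965; Hedstrom, 1966), with $n$ of order $T^2$. Averaging over copies of a unit is the usual Monte Carlo argument (Barron, 1993).

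## 6 Conclusion

Under Gaussian weight noise, reparameterization can remove the curse of memory completely. Whether it does depends on the slope of the stability boundary in the complex weight plane. The exponential succeeds, softplus fails, and the "best" scheme lies on the threshold.

Our results concern real diagonal models in continuous time, and the positive ones give no width estimates. Schemes that have no steep frequency but violate (3) are not classified in general. Theorem 3.4 shows that they can fail to be universal.

## A Theoretical backgrounds

### A.1 Mean kernels

This subsection applies to both noise laws. Fix a model. For $s\in[0,1]$ and a function $X(z)$ on $(0,\infty)$, put
$$\nu_s(X)=\sum_ic_i\,\mathbb E\,X\big(\lambda(w_i+\sqrt s\,\xi_i)\big),\qquad F(s,t)=\nu_s(e^{-zt}).$$
We call $F$ the *mean kernel*. Note that $F(0)=\hat\rho$.

All positive and negative moments of $\lambda(w_i+\sqrt s\,\xi_i)$ are bounded uniformly in $s$. Hence $F$ and its $t$-derivatives are continuous and decay faster than any power of $t$. Jensen's inequality gives
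$$B:=\sup_{s\le\beta^2}\|F(s)\|_1\le\|\rho\|_1+E_m(\beta).\tag{5}$$

By Fubini's theorem, $\nu_s(\mathcal Lx)=\langle F(s),x\rangle$ for bounded $x$. Suppose $X$ is holomorphic on $\operatorname{Re}z>0$ and $|X(z)|\le C_0(1+|z|)^{-2}$. The Paley–Wiener theorem and Fourier inversion give $X=\mathcal Lx$ with $\|x\|_\infty\le C_0$. Therefore
$$|\nu_s(X)|\le C_0\|F(s)\|_1.\tag{6}$$

The mean kernels of all finite models form a linear space. Let $\mathcal P$ be its closure in $C([0,1];L^1)$. By Lemma B.1, $\Phi(0)$ is stably approximable for every $\Phi\in\mathcal P$.

### A.2 The heat equation

Define
$$AX=\tfrac12QX''+\tfrac14Q'X',$$
so that $\frac12\partial_w^2[X(\lambda(w))]=(AX)(\lambda(w))$. For Gaussian noise this gives
$$\frac{d}{ds}\nu_s(X)=\nu_s(AX)\tag{7}$$
whenever $X$ is $C^2$ and $X,X',X''$ are bounded by powers of $z+1/z$. In particular, $\partial_sF$ has the same continuity and decay as $F$.

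### A.3 Three classical inequalities

- **Two-constants theorem.** Let $g$ be holomorphic near a closed half-disc, with $|g|\le M_0$ on the diameter and $|g|\le M_1$ on the arc. Then $|g(z)|\le M_0^\vartheta M_1^{1-\vartheta}$, where $\vartheta$ is the harmonic measure of the diameter at $z$.
- **Van der Corput's lemma** (Stein, 1993, Chapter VIII). If $\varphi$ is smooth and real, $|\varphi''|\ge\mu$ on $[1,2]$, and $\psi\in C_c^\infty(1,2)$, then $|\int e^{i\varphi}\psi|\le C\mu^{-1/2}\|\psi'\|_1$.
- **Carlson's inequality.** For a function $g(u)$ on $\mathbb R$, $\|g\|_1^2\le2\pi\|g\|_2\|ug\|_2$.

Throughout, $\chi\in C_c^\infty(-\frac12,\frac12)$ is a fixed real cutoff equal to $1$ on $[-\frac14,\frac14]$.

## B Proofs for theorems and lemmas

### B.1 Proof for Theorem 3.1

We show that a localized transfer function solves a heat equation in the complex weight. Along a steep curve this equation runs backward, so the noisy models control the noiseless one.

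**Step 1: localization.** This step holds for both noise laws and uses only $Q(i\omega_0)\notin(-\infty,0]$.

Let $\zeta(v)$ be the local holomorphic solution of
$$\zeta'=\sqrt{Q(\zeta)},\qquad \zeta(0)=-i\omega_0,$$
with the root chosen so that $q=\zeta'(0)$ has positive real part. Write $U_r=\{|v|<r\}$. Choose $r$ so that $\zeta$ is injective on $U_{3r}$ and its image stays away from the real axis. Define
$$g(z)=\Big(\frac z{(1+z)^2}\Big)^{N+4},\qquad \Gamma(z,v)=\frac{g(z)}{g(\zeta(v))}\,\frac{\zeta'(v)}{z-\zeta(v)},\qquad \Delta=A_z\Gamma-\tfrac12\partial_v^2\Gamma .$$

In the coordinate $z=\zeta(u)$ we have $A_z=\frac12\partial_u^2$. Also, $\Gamma-(u-v)^{-1}$ is holomorphic on $U_{3r}\times U_{3r}$. Since $\partial_u^2-\partial_v^2$ annihilates $(u-v)^{-1}$, the singularity of $\Delta$ is removable. In particular, $\Delta$ is bounded for $u\in U_{2r}$ and $v\in U_r$.

For the remaining $z$ in the right half-plane, $|z-\zeta(v)|\ge c$ for all $v\in U_r$. There the factor $g$ and its first two derivatives absorb the growth of $Q$ and $Q'$. Thus $\Delta(\cdot,v)$ is holomorphic on $\operatorname{Re}z>0$ and bounded by $C(1+|z|)^{-2}$, uniformly in $v\in U_r$.

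Set
$$V(s,v)=\nu_s(\Gamma(\cdot,v)),\qquad W(s,v)=\nu_s(\Delta(\cdot,v)).$$
Both are holomorphic in $v\in U_r$, because $\nu_s$ involves only real $z$. Let $U^-=\{v\in U_r:\operatorname{Re}\zeta(v)<0\}$. For $s\le\beta^2$, we claim that
$$|W|\le CB\ \text{ on }U_r,\qquad |V|+|\partial_vV|\le CB\ \text{ on compact subsets of }U^-,\tag{8}$$
and
$$|V(0,v)-\zeta'(v)\,\mathcal L\hat\rho(-\zeta(v))|\le CB\ \text{ on }U_r.\tag{9}$$

Both bounds in (8) follow from (6). For the second, note that the pole of $\Gamma(\cdot,v)$ lies in the left half-plane when $v\in U^-$. For (9), apply (6) to
$$\frac{\Gamma(z,v)}{\zeta'(v)}-\frac1{z-\zeta(v)}+\frac1{z+1}.$$
This function is holomorphic on the right half-plane and uniformly $O((1+|z|)^{-2})$. Its last term contributes $|\mathcal L\hat\rho(1)|\le B$.

**Step 2: the backward heat kernel.** Now take Gaussian noise and $\operatorname{Re}Q(i\omega_0)>0$, so that $|\arg q|<\pi/4$. By (7),
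$$\partial_sV=\tfrac12\partial_v^2V+W.$$

Let $\mathcal C=\{y:|\operatorname{Re}y|<\operatorname{Im}y\}$ and $u_\pm=\epsilon_1(\pm i-\epsilon_2)/q$. Choose $\epsilon_2>0$ small enough that $\pm u_\pm\in\mathcal C$. On the segment $[u_-,u_+]$ we have $\operatorname{Re}\zeta=-\epsilon_1\epsilon_2+O(\epsilon_1^2)$. So the segment lies in $U^-$ for small $\epsilon_1>0$.

Choose a disc $U'\subset U_r$ about $0$ such that the points $\pm(u_\pm-v)$, for $v\in U'$, stay in a compact subset of $\mathcal C$. For $v\in U'$, define
$$K(s,y)=\frac{e^{y^2/(2s)}}{i\sqrt{2\pi s}},\qquad I(s)=\int_{u_-}^{u_+}K(s,u-v)V(s,u)\,du .$$
The integral does not depend on the path in $U_r$. Integrating along the straight segment and using (8) gives $|I(\beta^2)|\le C_\beta B$.

Along the broken line from $u_-$ through $v$ to $u_+$,
$$|K(s,u-v)|\le Cs^{-1/2}e^{-c|u-v|^2/s}.$$
The integral of $K(s,\cdot)$ is $1/2$ along any ray leaving $0$ in $\mathcal C$, and along any ray arriving at $0$ in $-\mathcal C$. Hence $I(s)\to V(0,v)$ as $s\downarrow0$.

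Since $\partial_sK=-\frac12\partial_y^2K$, integration by parts gives
$$I'(s)=\tfrac12\big[K\,\partial_uV-V\,\partial_uK\big]_{u_-}^{u_+}+\int_{u_-}^{u_+}KW\,du .$$
At the endpoints, $K$ and $\partial_uK$ are bounded uniformly in $s$. The last integral may be taken along the broken line. Thus (8) gives $|I'(s)|\le CB$, and so $|V(0,v)|\le C_\beta B$ on $U'$.

By (9) and (5), inequality (1) holds on a disc $D$ centered at $i\omega_0$ whose closure lies in $-\zeta(U')$.

**Step 3: consequences.** If $E(0)=0$, the transfer functions of the models converge to $\mathcal L\rho$ on the right half-plane. If also $E(\beta)<\infty$, where we may assume $\beta\le1$, they are eventually bounded on $D$ by (1). Vitali's theorem proves part 1.

For part 2, let $z_0=i\omega_0-\epsilon\in D$. The function $(z-z_0)(\mathcal L\hat\rho-\mathcal L\rho)$ is holomorphic near $\overline D$ and equals $-1/2$ at $z_0$. Its modulus is at most $CE_m(0)$ on the vertical diameter, and at most $C_{\beta,\epsilon}(1+E_m(\beta))$ on $\overline D$. The two-constants theorem on the left half-disc gives
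$$c_{\beta,\epsilon}\le E_m(0)^{\vartheta}\,(1+E_m(\beta))^{1-\vartheta}.$$
As $\epsilon$ varies, $\vartheta$ takes every value in $(0,1)$. Choose $\epsilon$ so that $\vartheta/(1-\vartheta)=\kappa$. ∎

### B.2 Proofs for Theorem 3.2 and Corollary 3.3

It suffices to show that every mean kernel satisfies
$$\sup_{s\le1}\|F(s)\|_1\le C\|F(0)\|_1.\tag{10}$$
Indeed, by Lemma B.2, every $\rho\in L^1$ is a limit of model kernels. By (10), their mean kernels converge in $\mathcal P$, and Lemma B.1 applies.

**Step 1: test inputs.** Let $Q(\partial)$ and $Q'(\partial)$ be the Fourier multipliers with symbols $Q(i\omega)$ and $Q'(i\omega)$. For $x\in C_c^\infty(0,\infty)$, put
$$\mathcal Ax=\tfrac12Q(\partial)(t^2x)-\tfrac14Q'(\partial)(tx).$$
By (3) and the Paley–Wiener theorem, $\mathcal Ax$ is bounded, vanishes to the left of the support of $x$, and has Laplace transform $A\mathcal Lx$. So (7) reads
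$$\frac d{ds}\langle F(s),x\rangle=\langle F(s),\mathcal Ax\rangle.\tag{11}$$

Fix $T>0$ and set $P(\omega)=\frac12T^2Q(i\omega/T)$, with $P(0)=0$. Uniformly in $T$,
$$\operatorname{Re}P\le-\tfrac\delta2\omega^2,\qquad |P^{(j)}|\le C|\omega|^{2-j}\quad(j=0,1,2).$$
In particular, $P'$ is Lipschitz on $\mathbb R$.

For $0<\sigma\le1$, define $G_\sigma$ by $\mathcal FG_\sigma=e^{\sigma P}$. Then $\int G_\sigma=1$. The bounds $\|e^{\sigma P}\|_1\le C\sigma^{-1/2}$ and $\|(e^{\sigma P})''\|_1\le C\sigma^{1/2}$ give
$$|G_\sigma(u)|\le C\min(\sigma^{-1/2},\sigma^{1/2}u^{-2}).\tag{12}$$
With $u=t/T-1$, define $x_{T,\sigma}(t)=T^{-1}\chi(u)G_\sigma(u)$. As $\sigma\downarrow0$, this is an approximate identity at $T$.

**Step 2: the residual.** Write $P(D)$ and $P'(D)$ for the Fourier multipliers in $u$ with symbols $P$ and $P'$. Put $\chi_j=(1+u)^j\chi$ and $\psi=(2+u)\chi$, so that $\chi_2-\chi=u\psi$. Then $(\mathcal A-\partial_\sigma)x_{T,\sigma}=T^{-1}r_\sigma(u)$, where
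$$r_\sigma=\big(P(D)(\chi_2G_\sigma)-\chi_2P(D)G_\sigma\big)+\psi\,uP(D)G_\sigma+\tfrac i2P'(D)(\chi_1G_\sigma).$$
With $\eta=\omega-k$, it follows that $2\pi\mathcal Fr_\sigma(\omega)$ equals
$$\int\Big\{\mathcal F\chi_2(k)\big(P(\omega)-P(\eta)\big)+i\mathcal F\psi(k)P'(\eta)\big(1+\sigma P(\eta)\big)+\tfrac i2\mathcal F\chi_1(k)P'(\omega)\Big\}e^{\sigma P(\eta)}\,dk.$$

We have $|P(\omega)-P(\eta)|\le C|k|(|\eta|+|k|)$ and $|P'(\omega)-P'(\eta)|\le C|k|$. The transforms of the cutoffs decay rapidly. So the integrand and its $\omega$-derivative are bounded, respectively, by
$$C(1+|k|)^{-2}(1+|\eta|)e^{-c\sigma\eta^2}\qquad\text{and}\qquad C(1+|k|)^{-2}e^{-c\sigma\eta^2}.$$
Hence $\|\mathcal Fr_\sigma\|_1\le C\sigma^{-1}$ and $\|(\mathcal Fr_\sigma)'\|_1\le C\sigma^{-1/2}$. Together with the support property of $\mathcal A$, this gives
$$|r_\sigma(u)|\le C\min\big(\sigma^{-1},\sigma^{-1/2}|u|^{-1}\big)\,\mathbf 1_{\{u\ge-1/2\}}.\tag{13}$$

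**Step 3: integration over $T$.** The majorants in (12) and (13) do not depend on $T$. For fixed $t>0$, the substitution $u=t/T-1$ turns the measure $dT/T$ into $du/(1+u)$. Therefore
$$\int_0^\infty|x_{T,\sigma}(t)|\,dT\le C,\qquad \int_0^\infty|(\mathcal A-\partial_\sigma)x_{T,\sigma}(t)|\,dT\le C\sigma^{-1/2}\log\frac2\sigma\le C\sigma^{-3/4}.$$

Differentiating $\langle F(s-\sigma),x_{T,\sigma}\rangle$ in $\sigma$ and using (11) yields
$$F(s,T)=\langle F(0),x_{T,s}\rangle+\int_0^s\big\langle F(s-\sigma),(\mathcal A-\partial_\sigma)x_{T,\sigma}\big\rangle\,d\sigma.$$
Take absolute values and integrate over $T$:
$$\|F(s)\|_1\le C\|F(0)\|_1+C\int_0^s\sigma^{-3/4}\|F(s-\sigma)\|_1\,d\sigma .$$
Choose $\mu$ so that $C\int_0^\infty\sigma^{-3/4}e^{-\mu\sigma}d\sigma\le\frac12$. The finite quantity $\sup_{s\le1}e^{-\mu s}\|F(s)\|_1$ is then at most $2C\|F(0)\|_1$. This proves (10).

For the exponential, $F(s,t)=\mathbb E\,F(0,e^{\sqrt s\xi_1}t)$. Lemma B.1 attains (4). Jensen's inequality and (10) show that no sequence with $E(0)=0$ does better. ∎

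**Proof of Corollary 3.3.** By (10), the map $F(0)\mapsto F(s)$ extends to an operator $S_s$ on $L^1$. These operators are strongly continuous in $s$, with norms at most some $C_1\ge1$.

By time-homogeneity, it suffices to consider time $0$ and to regard the input history as a function $x$ on $(0,\infty)$. Choose models
$$H^{(n)}(x)=\Psi_n\big((\langle\hat\rho_{n,j},x\rangle)_j\big)$$
converging uniformly to the target on inputs of norm at most $C_1$. These inputs are weak-* dense in the ball of radius $C_1$ in $L^\infty$, and each $H^{(n)}$ is weak-* continuous. So the sequence is uniformly Cauchy on that ball.

Replacing each kernel by its mean gives the functional $H^{(n)}\circ S_s^*$. In the supremum norm on the unit ball, these functionals are continuous in $s$, and Cauchy in $n$ uniformly in $s$. Their limit is a continuous path starting at the target.

Since $\Psi_n$ is Lipschitz, the copying argument of Lemma B.1 makes the expected distance between the noisy model and $H^{(n)}\circ S_s^*$ at most $1/n$, uniformly in $s$. Thus $E(\beta)$ is the largest distance of the limit path from its starting point over $s\le\beta^2$. This is continuous and vanishes at $0$. ∎

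### B.3 Proof for Theorem 3.4

Here $Q=4a(z^3-bz^4)$. Applying (7) to $X=e^{-zt}$ gives $\partial_sF=\mathcal BF$, where
$$\mathcal BF=-2ab\,(t^2F''')'-a\,(2t^2F'''+3tF'').$$
For $\gamma>1/2$, let $Y$ be the Hilbert space with norm
$$\|Z\|_Y^2=\int_0^\infty(1+t)^{2\gamma}(Z^2+Z'^2)\,dt.$$
It embeds continuously in $L^1$. For smooth $Z(s,t)$ whose derivatives decay rapidly in $t$, Lemma B.3 and Grönwall's inequality give
$$\sup_{s\le1}\|Z(s)\|_Y\le C\|Z(0)\|_Y+C\int_0^1\|(\partial_s-\mathcal B)Z\|_Y\,ds.\tag{14}$$

**Part 1.** By Lemma B.2, choose model kernels converging to $\rho$ in $Y$. By (14), their mean kernels converge in $C([0,1];Y)$, hence in $\mathcal P$. Apply Lemma B.1.

**A change of variable.** Put $r=t^{1/3}$, so that $\partial_t=(3r^2)^{-1}\partial_r$. Let $\mathcal B^*$ be the formal adjoint of $\mathcal B$ with respect to $dt$. With $a_3=2a/27$ and $a_4=2ab/81$,
$$\mathcal B=-a_3\partial_r^3-a_4r^{-2}\partial_r^4+\cdots,\qquad \mathcal B^*=a_3\partial_r^3-a_4r^{-2}\partial_r^4+\cdots.\tag{15}$$
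By homogeneity, the omitted terms are constant multiples of $r^{j-3}\partial_r^j$ with $j\le2$, and of $r^{j-6}\partial_r^j$ with $j\le3$. For a lag $T\ge10$, write $R=T^{1/3}$ and $u=r-R$. Constants below do not depend on $T$.

**Part 2: failure for $\alpha\le1/4$.** Fix $\psi\in C_c^\infty(1,2)$ with $\int\psi=1$. Define
$$y(s,u)=\int\psi(\omega)\exp\big(iR^{1/2}\omega u+ia_3sR^{3/2}\omega^3\big)\,d\omega,\qquad x_T(s,t)=\chi(u/R)\,y(s,u).$$
Then $\partial_sy+a_3\partial_u^3y=0$. Van der Corput's lemma gives
$$|\partial_u^jy|\le CR^{j/2}\,T^{-1/4}s^{-1/2}\qquad(0\le j\le4).$$

After the cancellation, each term of $(\partial_s+\mathcal B^*)x_T$ is $\partial_u^jy$ times a coefficient. That coefficient is $O(R^{j-3})$ with $j\le2$, or $O(R^{j-6})$ with $j\le4$. This includes the terms with derivatives of the cutoff. In both cases the coefficient is $O(R^{-j/2})$, so
$$|x_T|+|(\partial_s+\mathcal B^*)x_T|\le CT^{-1/4}s^{-1/2}.$$

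Now put $x=\sum_{k=2}^nT_k^{1/4}x_{T_k}$. The support of $x_T$ lies in $(T/8,27T/8)$, so at most two terms are nonzero at any $t$. Hence $|x|+|(\partial_s+\mathcal B^*)x|\le Cs^{-1/2}$, uniformly in $n$. Integrating $\frac d{ds}\langle F,x\rangle=\langle F,(\partial_s+\mathcal B^*)x\rangle$ over $[0,\beta^2]$ gives
$$|\langle\hat\rho,x(0)\rangle|\le C\beta^{-1}B\qquad(0<\beta\le1).$$

The support of $x_{T_k}$ meets only the $k$th echo. On that echo $R^{1/2}u\le R^{-3/2}$, so $x_{T_k}(0,t)\to1$ uniformly as $k\to\infty$. If $E(0)=0$, we may let $m\to\infty$ and use (5) to get
$$\Big|\sum_{k=2}^nT_k^{1/4-\alpha}(1+\epsilon_k)\Big|\le C\beta^{-1}\big(\|\rho^{(\alpha)}\|_1+E(\beta)\big),\qquad \epsilon_k\to0.$$
For $\alpha\le1/4$ the left side is unbounded in $n$. Hence $E(\beta)=\infty$.

**Part 2: success for $\alpha>1/4$.** Part 1 gives $\Phi_T\in\mathcal P$ with $\Phi_T(0)=\phi(\cdot-T)$. We claim that
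$$\sup_{s\le1}\|\Phi_T(s)\|_1\le CT^{\gamma-1/4}.\tag{16}$$
Given the claim, choose $\frac12<\gamma<\alpha+\frac14$. Then $\sum_kT_k^{-\alpha}\Phi_{T_k}$ converges in $\mathcal P$, and Lemma B.1 finishes the proof.

To prove (16), we freeze the coefficients in (15). Define
$$y_0(u)=\phi\big((R+u)^3-T\big),\qquad \mathcal Fg_s(\omega)=\exp\big(s(ia_3\omega^3-a_4R^{-2}\omega^4)\big),$$
and set $y=g_s*y_0$ and $Z(s,t)=\chi(u/R)\,y(s,u)$. Then $Z(0)=\phi(\cdot-T)$.

The function $y_0$ is supported in $[0,R^{-2}/3]$, and $|y_0^{(j)}|\le C_jR^{2j}$. Hence $\|y_0\|_1+\|(uy_0)'\|_1\le CR^{-2}$, which gives
$$|\mathcal Fy_0|+|\omega(\mathcal Fy_0)'|\le CR^{-2}.$$
Put $\eta=(R^2/s)^{1/4}\ge1$, so that $|\mathcal Fg_s|=e^{-a_4(\omega/\eta)^4}$. Plancherel's theorem yields
$$\|\partial_u^jy\|_2\le CR^{-2}\eta^{j+1/2}\quad(j\le3),\qquad \|u\,\partial_u^4y\|_2\le CR^{-2}\big(\eta^{7/2}+s\eta^{13/2}\big).\tag{17}$$
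The same bounds hold with $R^{-2}\partial_uy$ in place of $y$, since $R^{-2}y_0'$ obeys the same estimates as $y_0$.

By Carlson's inequality, $\|g_s\|_1\le C(1+s\eta^3)^{1/2}\le CR^{3/4}$. Since $dt=3r^2du$, we obtain
$$\|Z(s)\|_{L^1(dt)}\le CT^{1/4}.\tag{18}$$

By (15), the residual has the form $(\partial_s-\mathcal B)Z=\sum_{j=0}^4b_j(u)\partial_u^jy$ and is supported in $|u|\le R/2$. Its coefficients satisfy
$$|b_j|+|b_j'|\le CR^{-1}\ \ (j\le2),\qquad |b_3|+|b_3'|+|b_4'|\le CR^{-3},\qquad |b_4|\le CR^{-3}|u|.$$
By (17) and $s\eta^4=R^2$, its $L^2(du)$ norm is at most
$$CR^{-2}\big(R^{-1}\eta^{5/2}+R^{-3}\eta^{7/2}\big)\le CR^{-7/4}s^{-7/8}.$$

Its $t$-derivative obeys the same bound. To see this, use $\partial_t=(3r^2)^{-1}\partial_u$ and apply (17) to both $y$ and $R^{-2}\partial_uy$. The term $R^{-2}b_4'\partial_u^4y$ is treated as $b_4'\partial_u^3(R^{-2}\partial_uy)$.

Passing from $L^2(du)$ to the weighted norm in $t$ costs a factor $CT^\gamma R$. Thus
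$$\|(\partial_s-\mathcal B)Z\|_Y\le CT^{\gamma-1/4}s^{-7/8},$$
which is integrable in $s$. Apply (14) to $F-Z$, and let the mean kernels $F$ tend to $\Phi_T$. This gives $\|\Phi_T(s)-Z(s)\|_Y\le CT^{\gamma-1/4}$. Together with (18), it proves (16). ∎

### B.4 Proof for Theorem 3.5

**Part 1.** Use Step 1 of Appendix B.1 with sign noise, and set $\tilde V(\tau,v)=V(\tau^2,v)$. This function averages over the shifts $w_i\pm\tau$. Therefore
$$\partial_\tau^2\tilde V=\partial_v^2\tilde V+2W(\tau^2,v),\qquad \partial_\tau\tilde V(0,v)=0.$$

Since $E$ is nondecreasing and $\operatorname{Re}q>0$, we may take $\beta$ so small that $-\beta$ and $-2\beta$ lie in $U^-$. For $v$ near $0$, d'Alembert's formula on the horizontal line through $v$ gives
$$\tilde V(0,v)=2\tilde V(\beta,v-\beta)-\tilde V(0,v-2\beta)+O\big(\beta^2\sup|W|\big).$$
By (8), the right side is at most $C_\beta B$ in modulus. By (9) and (5), inequality (1) holds on a disc about $i\omega_0$, whose radius now depends on $\beta$. Vitali's theorem concludes as before.

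**Part 2.** For $f(w)=-e^{aw+b}$ we have $F(s,t)=\mathbb E\,F(0,e^{a\sqrt s\xi_1}t)$. So (10) holds, and $f$ is universal.

Conversely, let $f$ be universal. Part 1, applied to the targets (2), shows that $Q(i\omega)$ is real for every $\omega\ne0$. By Schwarz reflection and $Q(\bar z)=\overline{Q(z)}$, the symbol extends to an even holomorphic function on $\mathbb C\setminus\{0\}$. Its growth bound makes it a Laurent polynomial in $z^2$. It is nonzero, and it is nonnegative on the range $(0,\infty)$ of $\lambda$.

If its highest power is at least $4$, then $|\lambda'|\ge c\lambda^2$ whenever $\lambda$ is large. Starting from such a value and moving in the direction of increase, $\lambda$ blows up at finite $w$. If its lowest power is at most $0$, then $|\lambda'|\ge c$ whenever $\lambda$ is small, and $\lambda$ reaches $0$ at finite $w$. Both are impossible. Hence $Q=a^2z^2$ with $a\ne0$, and $\lambda=e^{\pm aw+b}$. ∎

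### B.5 Lemmas

**Lemma B.1 (Averaging).** For either noise law, let $\Phi\in\mathcal P$ and $\rho=\Phi(0)$. Some sequence of models has
$$E(\beta)=\max_{s\le\beta^2}\|\Phi(s)-\rho\|_1\qquad(0\le\beta\le1).$$
In particular, $\rho$ is stably approximable.

*Proof.* Choose a model whose mean kernel $F$ is within $\epsilon$ of $\Phi$. Replace each mode $(c_i,w_i)$ by $n$ copies of $(c_i/n,w_i)$. The mean kernel is unchanged. By independence, the perturbed kernel $\tilde\rho$ at noise level $\sqrt s$ satisfies
$$\mathbb E|\tilde\rho(t)-F(s,t)|\le\frac1{\sqrt n}\sum_i|c_i|\Big(\mathbb E\,e^{-2\lambda(w_i+\sqrt s\xi_i)t}\Big)^{1/2}\le\frac{C_F}{\sqrt n\,(1+t)^2}.$$
Here $C_F$ depends on the chosen model, but not on $n$ or $s$. For large $n$, we get $\mathbb E\|\tilde\rho-\Phi(s)\|_1\le2\epsilon$ for all $s\le1$. Let $\epsilon\to0$ along increasing widths. Fill the intermediate widths by adding modes with $c_i=w_i=0$. ∎

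**Lemma B.2 (Density).** Model kernels are dense in $L^1(0,\infty)$ and in $Y$.

*Proof.* The map $z\mapsto e^{-zt}$ is holomorphic from $\operatorname{Re}z>0$ into the complexification of either space. A continuous linear functional that annihilates all model kernels vanishes on $e^{-zt}$ for $z$ in an interval. It therefore does so throughout the half-plane.

By Fourier inversion, every function in $C_c^\infty([0,\infty))$ has the form $\int g(\omega)e^{-(1+i\omega)t}d\omega$ with $g$ a Schwartz function. The integral converges in either space. So the functional vanishes on a dense set, and the Hahn–Banach theorem concludes. ∎

**Lemma B.3 (Energy estimate).** Let $Z$ be real and smooth on $[0,\infty)$, with all derivatives decaying rapidly. Then $\langle Z,\mathcal BZ\rangle_Y\le C\|Z\|_Y^2$.

*Proof.* Put $p=(1+t)^{2\gamma}$, $\|g\|^2=\int_0^\infty pg^2$ and $J(g)=\|g\|\,\|tg''\|$. We use $p'\ge0$ and $|p^{(j)}|\le Cp(1+t)^{-j}$. Every boundary term below contains a factor $t$, so it vanishes at $0$.

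From $\int pg'^2\le\int(tp)'g'^2=-2\int tp\,g'g''$ we get Hardy's inequality $\|g'\|\le2\|tg''\|$. It follows that
$$\int tp\,g'^2=-\int tp\,gg''-\int(tp)'gg'\le CJ(g).$$

For $G=Z'$ we have $(\mathcal BZ)'=-2ab(t^2G'')''-a(2t^2G''+3tG')'$. Integration by parts gives
$$\int pG\,(t^2G'')''=\|tG''\|^2-\int(t^2p')'G'^2+\int t^2p''GG''=\|tG''\|^2+O(J(G))$$
and
$$\int pG\,(2t^2G''+3tG')'=\int\big((t^2p)'-3tp\big)G'^2-\int p'G\,(2t^2G''+3tG')=O(J(G)).$$
Therefore
$$\int pZ'(\mathcal BZ)'\le-2ab\|tG''\|^2+C\|G\|\,\|tG''\|\le C\|G\|^2.$$

For $Z$ itself,
$$\int pZ\,(t^2Z''')'=\int\big(t^2(pZ)'\big)'Z''=\|tZ''\|^2+O\big(\|Z\|_Y\|tZ''\|\big)$$
and
$$\int pZ\,(2t^2Z'''+3tZ'')=\int(t^2p)'Z'^2+\int\big(3tp-2(t^2p)'\big)ZZ''=O(J(Z)).$$
Therefore
$$\int pZ\,\mathcal BZ\le-2ab\|tZ''\|^2+C\|Z\|_Y\|tZ''\|\le C\|Z\|_Y^2.$$
Adding the two estimates proves the lemma. ∎

**Remark B.4 (Noise on the other weights).** Give the linear model input weights $U_i$. Add independent centered noise of variance $\beta^2/m$ to every $c_i$ and $U_i$, so that each vector moves by $\beta$ in root mean square. The mean kernel is unchanged, so all lower bounds persist. In Lemma B.1, give each copy readout $c_i/\sqrt n$ and input weight $1/\sqrt n$, and give the padding modes zero weights. The variance is again $O(1/n)$, so all positive results for linear targets persist too.
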